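\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{A short proof of Kalman duality for linear continuous differential-algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Zhuk's Generalized Kalman Duality (GKD) principle for linear Differential-Algebraic Equations (DAE) with rectangular, time-varying coefficients. GKD expresses the worst-case error of a linear state estimate through the solutions of an adjoint DAE. The original proof rests on the theory of the closed operator generated by the DAE and on two Young--Fenchel duality theorems for such operators. We replace all of this by the Riesz representation theorem and one ordinary integration by parts. The same argument shows that the Tikhonov-regularized optimality system is uniquely solvable and that its solution converges to the minimax estimate. An example with a non-closed range illustrates the result.
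\end{abstract}

\section{Introduction}
This paper concerns the duality between minimax estimation and optimal control for linear Differential-Algebraic Equations (DAE)
\begin{equation}\label{eq:dae}
  \frac{d(Fx)}{dt}=C(t)x(t)+f(t),\qquad Fx(t_0)=x_0,
\end{equation}
where $F$ and $C(t)$ are $m\times n$ matrices. No assumption is made on their ranks or on the index, so for given data $(x_0,f)$ there may be many solutions or none. The data are known only to lie in an ellipsoid, and a linear function of $Fx(T)$ is to be estimated from noisy observations of $x$, in the minimax sense of \cite{Nak78}. For a regular pencil with constant coefficients, estimation problems can be treated through a canonical form \cite{Ger07}. The general case is covered by the Generalized Kalman Duality (GKD) principle of \cite{Zhuk10}. It says that the minimax error is finite exactly when a controlled adjoint DAE is solvable, and it gives the worst-case error as a quadratic cost on the solutions of that DAE. Related duality principles appear in \cite{Zhuk13}, for minimax control of time-varying DAE, and in \cite{ZP16}, for constant coefficients and deterministic noise.

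The proof in \cite{Zhuk10} regards \eqref{eq:dae} as an equation $Lx=(x_0,f)$ with an unbounded operator $L$ on $\mathbb L_2$. It imports four results. Two come from \cite{Zhuk07}: an integration-by-parts formula for functions $x,z$ of which only $Fx$ and $F'z$ are differentiable, and the fact that $L$ is closed and densely defined, together with a description of its adjoint. The other two are convex duality theorems from \cite{Zhuk09}. One computes the support function of the preimage of a convex set under a closed operator and yields the finiteness criterion. The other computes, under an interior-point condition, the support function of the intersection of a convex set with the range of the operator and yields the error formula.

The contribution of this paper is a proof of the full GKD that uses none of these results. We put no topology on the space of trajectories, and we view the estimation error as a linear functional of the data $(x_0,f)$. The worst-case error is finite exactly when this functional is well defined and bounded, and then the Riesz theorem represents it by a pair $(z_0,z)$. A single identity, \eqref{eq:key} below, shows that the representing pairs are exactly the solutions of the adjoint DAE. Both directions of the criterion, the error formula and the attainment of the minimum in it follow together. As a by-product we obtain the regularization result of \cite{Zhuk10} without block decompositions, the theory of boundary-value problems or weak compactness.

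The tools are classical. Applying the Riesz theorem on the range of a linear map is the usual way to describe the range of an adjoint; see \cite{Seb83}, the proof of \cite[Theorem~5.1]{ST17}, and the related lemma of \cite{Dou66}. Integrating the lower-order terms, so that an unknown function need not be differentiated, is the device of \cite{dBR79}. For zero terminal data it recovers the description of the adjoint found in \cite{Zhuk07}. The noise term is treated as in \cite{Zhuk10}. The two statements proved below are Zhuk's, and only the route to them is offered as new.

The paper has the following structure. Section~\ref{s:est} sets up the estimation problem. Subsection~\ref{s:gkd} states GKD (Theorem~\ref{t:gkd}) and contains its entire proof. Subsection~\ref{s:opt} applies the argument to the regularized optimality system (Proposition~\ref{p:reg}) and ends with an example. Section~\ref{s:concl} concludes.

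\emph{Notation}: $t_0<T$ are fixed real numbers; $\mathbb L_2$ is the space of square-integrable vector functions on $[t_0,T]$, of the dimension required by the context; $\mathbb H_1$ is the space of absolutely continuous functions $\xi$ with derivative $\dot\xi\in\mathbb L_2$; $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean for vectors, those of $\mathbb L_2$ for functions, and those of the product space for tuples; $E$ is expectation; a prime is transposition; $F^+$ is the Moore--Penrose inverse, so that $FF^+F=F$. If $Fx\in\mathbb H_1$, then $Fx(t)$ means the value at $t$ of the continuous representative of $Fx$. By continuity it lies in the range of $F$ for every $t$. The same convention applies to $F'z(t)$.

\section{Minimax estimation for linear DAE}\label{s:est}
Let the state $x(t)\in\mathbb R^n$ of \eqref{eq:dae} be observed through
\[
  y(t)=H(t)x(t)+\eta(t)\in\mathbb R^k,\qquad t_0\le t\le T.
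\]
Define the vector space $X$ of trajectories and a linear map $L:X\to\mathbb R^m\times\mathbb L_2$ by
\[
  X:=\{x\in\mathbb L_2:Fx\in\mathbb H_1\},\qquad
  Lx:=\Bigl(Fx(t_0),\ \frac{d(Fx)}{dt}-Cx\Bigr).
\]
A solution of \eqref{eq:dae} is an $x\in X$ with $Lx=(x_0,f)$.

The uncertainty is described by symmetric positive definite matrices $Q_0$, $Q(t)$ and $R(t)$. We assume that $C$, $H$, $Q^{\pm1}$ and $R^{\pm1}$ are measurable and bounded on $[t_0,T]$. This includes the continuous coefficients of \cite{Zhuk10}. Write $\mathcal Q(x_0,f):=(Q_0x_0,Qf)$. The data belong to the ellipsoid
\[
  \mathscr G:=\{(x_0,f):\|\mathcal Q^{1/2}(x_0,f)\|^2=\|Q_0^{1/2}x_0\|^2+\|Q^{1/2}f\|^2\le1\}.
\]
The noise $\eta$ is any measurable random process such that
\begin{equation}\label{eq:noise}
  E\eta(t)=0,\qquad
  E\|R^{1/2}\eta\|^2=\int_{t_0}^T\operatorname{tr}\bigl(R(t)\,E[\eta(t)\eta(t)']\bigr)\,dt\le1 .
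\end{equation}

\begin{defn}
Let $\ell\in\mathbb R^m$ and $u\in\mathbb L_2$. The \emph{worst-case error} of $\langle u,y\rangle$ as an estimate of $\langle\ell,Fx(T)\rangle$ is
\[
  \sigma(T,\ell,u):=\sup_{x,\eta}E\bigl[\langle\ell,Fx(T)\rangle-\langle u,y\rangle\bigr]^2,
\]
where $x\in X$, $Lx\in\mathscr G$, and $\eta$ satisfies \eqref{eq:noise}. The \emph{$\ell$-error} is $\hat\sigma(T,\ell):=\inf_u\sigma(T,\ell,u)$, and a minimizer $\hat u$ is an \emph{$\ell$-estimate}. The vectors $\ell$ with $\hat\sigma(T,\ell)<\infty$ form the \emph{minimax observable subspace} $\mathcal L(T)$.
\end{defn}

\subsection{Generalized Kalman duality}\label{s:gkd}
The following is \cite[Theorem~2]{Zhuk10}, with the criterion stated for each $u$ separately.

\begin{thm}[Generalized Kalman duality]\label{t:gkd}
Let $\ell\in\mathbb R^m$ and $u\in\mathbb L_2$. Then $\sigma(T,\ell,u)<\infty$ if and only if the adjoint DAE
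\begin{equation}\label{eq:adj}
  \frac{d(F'z)}{dt}=-C'z+H'u,\qquad F'z(T)=F'\ell
\end{equation}
has a solution $z\in\mathbb L_2$ with $F'z\in\mathbb H_1$. For any such $z$,
\begin{equation}\label{eq:cost}
  \sigma(T,\ell,u)=\|R^{-1/2}u\|^2+\min_{v,d}\Bigl\{
  \bigl\|Q_0^{-1/2}\bigl({F'}^+F'(z-v)(t_0)-d\bigr)\bigr\|^2+\|Q^{-1/2}(z-v)\|^2\Bigr\}.
\end{equation}
Here $v$ ranges over the solutions of \eqref{eq:adj} with $u=0$ and $\ell=0$, the vector $d$ ranges over $\ker F'$, and the minimum is attained.
\end{thm}

\begin{rem}
Taking the infimum over $u$ gives the criterion in its original form: $\hat\sigma(T,\ell)$ is finite, that is $\ell\in\mathcal L(T)$, if and only if some pair $z,u$ satisfies \eqref{eq:adj}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{t:gkd}]
Put $g:=H'u$ and $\mu(x):=\langle\ell,Fx(T)\rangle-\langle g,x\rangle$ for $x\in X$.

\emph{Step 1: the noise.} The estimation error is $\mu(x)-\langle u,\eta\rangle$. Since $\eta$ has zero mean, its mean square is $\mu(x)^2+E\langle u,\eta\rangle^2$. By the Cauchy--Schwarz inequality and \eqref{eq:noise}, the last term is at most $\|R^{-1/2}u\|^2$. For $u\ne0$ this bound is attained by $\eta=\pm R^{-1}u/\|R^{-1/2}u\|$ with a fair random sign. Hence
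\begin{equation}\label{eq:split}
  \sigma(T,\ell,u)=\|R^{-1/2}u\|^2+S^2,\qquad
  S:=\sup\{|\mu(x)|:x\in X,\ \|\mathcal Q^{1/2}Lx\|\le1\}.
\end{equation}

\emph{Step 2: the Riesz theorem.} Call $b=(z_0,z)\in\mathbb R^m\times\mathbb L_2$ a \emph{multiplier} if $\mu(x)=\langle b,Lx\rangle$ for all $x\in X$. We claim that, with $\min\varnothing:=\infty$,
\begin{equation}\label{eq:riesz}
  S=\min\{\|\mathcal Q^{-1/2}b\|:b\text{ is a multiplier}\}.
\end{equation}
Every multiplier satisfies $S\le\|\mathcal Q^{-1/2}b\|$, by the Cauchy--Schwarz inequality. Conversely, let $S<\infty$. By scaling, $|\mu(x)|\le S\|\mathcal Q^{1/2}Lx\|$ for all $x\in X$. (If $Lx=0$, then all multiples of $x$ enter the supremum, so $\mu(x)=0$.) Thus $\mathcal Q^{1/2}Lx\mapsto\mu(x)$ is a well-defined linear functional of norm at most $S$ on the subspace $\mathcal Q^{1/2}LX$. Extend it by continuity to the closure of this subspace. The Riesz theorem gives a vector $a$ with $\|a\|\le S$ and $\mu(x)=\langle a,\mathcal Q^{1/2}Lx\rangle$ for all $x\in X$. Then $b=\mathcal Q^{1/2}a$ is a multiplier with $\|\mathcal Q^{-1/2}b\|\le S$, which proves \eqref{eq:riesz}.

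\emph{Step 3: integration by parts.} We claim that $b=(z_0,z)$ is a multiplier if and only if
\begin{equation}\label{eq:mult}
  F'z\in\mathbb H_1,\qquad\frac{d(F'z)}{dt}=-C'z+g,\qquad F'z(T)=F'\ell,\qquad F'z(t_0)=F'z_0 .
\end{equation}
Take any $b\in\mathbb R^m\times\mathbb L_2$ and define $q\in\mathbb H_1$ by
\[
  q(t):=F'\ell+\int_t^T(C'z-g)\,ds .
\]
Then \eqref{eq:mult} says exactly that $q=F'z$ almost everywhere and $q(t_0)=F'z_0$.

The space $X$ consists of the sums $x=\xi+w$ with $\xi\in\mathbb H_1$, $w\in\mathbb L_2$ and $Fw=0$. Indeed, each such sum lies in $X$, and for $x\in X$ we may take $\xi=F^+Fx$. Using $Fx=F\xi$, $q(T)=F'\ell$ and $\dot q=g-C'z$, and then integrating $\langle\dot q,\xi\rangle$ by parts, we find
\begin{equation}\label{eq:key}
\begin{split}
  \mu(x)-\langle b,Lx\rangle
  &=\langle q(T),\xi(T)\rangle-\langle\dot q,\xi+w\rangle-\langle F'z_0,\xi(t_0)\rangle-\langle F'z,\dot\xi\rangle\\
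  &=\langle q(t_0)-F'z_0,\xi(t_0)\rangle+\langle q-F'z,\dot\xi\rangle-\langle\dot q,w\rangle .
\end{split}
\end{equation}
If $b$ is a multiplier, choose $w=0$, $\xi(t_0)=q(t_0)-F'z_0$ and $\dot\xi=q-F'z$. Then \eqref{eq:key} becomes
\[
  0=\|q(t_0)-F'z_0\|^2+\|q-F'z\|^2,
\]
which is \eqref{eq:mult}. Conversely, if \eqref{eq:mult} holds, the first two terms in the last line of \eqref{eq:key} vanish. So does the third: $q$, and hence $\dot q$, takes values in the range of $F'$, which is orthogonal to $\ker F$. The claim follows.

It remains to read off the theorem. If $z$ solves \eqref{eq:adj}, then $F'z(t_0)$ lies in the range of $F'$, so the last equation in \eqref{eq:mult} has the solutions $z_0={F'}^+F'z(t_0)-d$, $d\in\ker F'$. Hence a multiplier exists if and only if \eqref{eq:adj} is solvable. Given one solution $z$, the others are the functions $z-v$, so the multipliers are the pairs
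\[
  \bigl({F'}^+F'(z-v)(t_0)-d,\ z-v\bigr).
\]
Now \eqref{eq:split} and \eqref{eq:riesz} give the criterion, formula \eqref{eq:cost} and the attainment of the minimum.
\end{proof}

\subsection{Regularized optimality conditions}\label{s:opt}
By Theorem~\ref{t:gkd}, an $\ell$-estimate solves the control problem with cost \eqref{eq:cost} and constraint \eqref{eq:adj}. An example in \cite{Zhuk10} shows that the Euler--Lagrange system of this problem can be unsolvable for $\ell\in\mathcal L(T)$. The remedy given there is the following regularization \cite[Proposition~4]{Zhuk10}. It too follows from Step~3, which holds for every $\ell\in\mathbb R^m$ and $g\in\mathbb L_2$ because the form $g=H'u$ was not used in it.

\begin{prop}[optimality conditions]\label{p:reg}
For every $\ell\in\mathbb R^m$ and $\varepsilon>0$ the system
\begin{align}
  &\frac{d(Fp)}{dt}=Cp+\varepsilon Q^{-1}z,\quad
   Fp(t_0)=\varepsilon Q_0^{-1}\bigl({F'}^+F'z(t_0)-d\bigr),\quad
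   \varepsilon u=RHp,\label{eq:bvp1}\\
  &\frac{d(F'z)}{dt}=-C'z+H'u+p,\quad
   F'z(T)+F^+Fp(T)=F'\ell,\quad F'd=0\label{eq:bvp2}
\end{align}
has exactly one solution $(p_\varepsilon,u_\varepsilon,z_\varepsilon,d_\varepsilon)\in X\times\mathbb L_2\times\mathbb L_2\times\mathbb R^m$ with $F'z_\varepsilon\in\mathbb H_1$. If $\ell\in\mathcal L(T)$, then $(u_\varepsilon,z_\varepsilon,d_\varepsilon)$ converges in norm, as $\varepsilon\to0$, to a triple $(\hat u,\hat z,\hat d)$. The pair $\hat z,\hat u$ satisfies \eqref{eq:adj}, $\hat u$ is the unique $\ell$-estimate, and
\begin{equation}\label{eq:err}
  \hat\sigma(T,\ell)=\|R^{-1/2}\hat u\|^2+\bigl\|Q_0^{-1/2}\bigl({F'}^+F'\hat z(t_0)-\hat d\bigr)\bigr\|^2+\|Q^{-1/2}\hat z\|^2 .
\end{equation}
\end{prop}

\begin{proof}
For $x\in X$ put $Ax:=(\mathcal Q^{1/2}Lx,R^{1/2}Hx)$ and $Bx:=(F^+Fx(T),x)$. Replace the unknowns $p$ and $d$ by $x:=p/\varepsilon$ and $z_0:={F'}^+F'z(t_0)-d$. The condition $F'd=0$ becomes $F'z_0=F'z(t_0)$, and under it $d=({F'}^+F'-I)z_0$. Equations \eqref{eq:bvp1} express the other unknowns through $x$:
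\begin{equation}\label{eq:elim}
  (z_0,z)=\mathcal QLx,\qquad u=RHx .
\end{equation}
Since $F'(F^+)'F^+=F^+$, equations \eqref{eq:bvp2} are \eqref{eq:mult} with $g=H'u+\varepsilon x$ and with $\ell-\varepsilon(F^+)'F^+Fx(T)$ in place of $\ell$. By Step~3 and \eqref{eq:elim}, they are equivalent to
\begin{equation}\label{eq:weak}
  \langle Ax,A\varphi\rangle+\varepsilon\langle Bx,B\varphi\rangle=\langle\ell,F\varphi(T)\rangle
  \qquad\text{for all }\varphi\in X .
\end{equation}
The left side is an inner product on $X$. Its norm is equivalent to $\|x\|+\|Fx\|_{\mathbb H_1}$, because the coefficients are bounded and point values are continuous on $\mathbb H_1$. The space $X$ is complete in this norm: if $x_j\to x$ in $\mathbb L_2$ and $Fx_j\to h$ in $\mathbb H_1$, then $h=Fx$. The right side of \eqref{eq:weak} is continuous in $\varphi$, so the Riesz theorem gives exactly one solution $x_\varepsilon$. This proves the first assertion.

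Now let $\ell\in\mathcal L(T)$. Let $\mathcal A$ be the set of vectors $a$ such that $\langle a,A\varphi\rangle=\langle\ell,F\varphi(T)\rangle$ for all $\varphi\in X$. A vector $(\mathcal Q^{-1/2}b,R^{-1/2}u)$ lies in $\mathcal A$ exactly when $b$ is a multiplier for $u$. By \eqref{eq:split} and \eqref{eq:riesz}, $\sigma(T,\ell,u)$ is therefore the minimum of $\|a\|^2$ over the $a\in\mathcal A$ with last component $R^{-1/2}u$. In particular $\mathcal A$ is not empty, so it is a translate of $(AX)^\perp$. It thus has a unique element of least norm,
\[
  \hat a=\bigl(\mathcal Q^{-1/2}(\hat z_0,\hat z),R^{-1/2}\hat u\bigr),
\]
and $\hat a$ lies in the closure of $AX$. It follows that $\hat u$ is the unique $\ell$-estimate and $\hat\sigma(T,\ell)=\|\hat a\|^2$. By Step~3, $\hat z$ and $\hat u$ satisfy \eqref{eq:adj}, and \eqref{eq:err} holds with $\hat d:=({F'}^+F'-I)\hat z_0$.

The right side of \eqref{eq:weak} equals $\langle\hat a,A\varphi\rangle$. So \eqref{eq:weak} is the normal equation for minimizing the Tikhonov functional $\|Ax-\hat a\|^2+\varepsilon\|Bx\|^2$ (cf.\ \cite{TA77}), and
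\[
  \|Ax_\varepsilon-\hat a\|^2\le\|A\varphi-\hat a\|^2+\varepsilon\|B\varphi\|^2\qquad\text{for all }\varphi\in X .
\]
Letting first $\varepsilon\to0$ and then $A\varphi\to\hat a$, we obtain $Ax_\varepsilon\to\hat a$. By \eqref{eq:elim}, the corresponding triples $(z_0,z,u)$ converge in norm to $(\hat z_0,\hat z,\hat u)$. Hence also $d_\varepsilon\to\hat d$.
\end{proof}

\noindent\textbf{Example.} The range of $L$ need not be closed, which is why Step~2 passes to the closure. Take $[t_0,T]=[0,1]$, unit weights, $F=\operatorname{diag}(1,0)$ and the system
\[
  \dot x_1=x_2+f_1,\qquad 0=-x_1+f_2,\qquad y=x_2+\eta .
\]
It is solvable exactly when $f_2\in\mathbb H_1$ and $x_0=(f_2(0),0)$. Thus $LX$ is not closed, and $\mathscr G\cap LX$ has no interior points in $\mathbb R^2\times\mathbb L_2$. The adjoint DAE \eqref{eq:adj} reads $\dot z_1=z_2$, $z_1=u$, $z_1(1)=\ell_1$. By Theorem~\ref{t:gkd}, the worst-case error is finite if and only if $u\in\mathbb H_1$ and $u(1)=\ell_1$, and then
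\[
  \sigma(1,\ell,u)=u(0)^2+\int_0^1(2u^2+\dot u^2)\,dt .
\]
Minimizing over $u$ gives $\hat u=\ell_1\psi/\psi(1)$ and $\hat\sigma(1,\ell)=\ell_1^2\dot\psi(1)/\psi(1)$, where $\psi(t)=\sqrt2\cosh(\sqrt2\,t)+\sinh(\sqrt2\,t)$.

\section{Conclusion}\label{s:concl}
GKD for time-varying rectangular DAE reduces to two facts. The norm of a linear functional on a subspace of a Hilbert space is the least norm of a vector representing it. By \eqref{eq:key}, the vectors representing the estimation error are the solutions of the adjoint DAE. Neither fact needs closedness of $L$, an adjoint operator or a constraint qualification. The same identity turns the regularized optimality system into the normal equation of a least-squares problem, which gives its unique solvability and strong convergence. The argument uses that $\mathscr G$ is an ellipsoid, as it is in the original theorem, whereas the abstract results of \cite{Zhuk09} allow more general convex sets. For the realization of $\langle u_\varepsilon,y\rangle$ as the output of a Riccati filter we refer to \cite{Zhuk10}.

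\end{document}
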